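\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\kl}{kl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of a Rising Frontier:\\ Tight Grid Dependence for Selective-Risk Certification}
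\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator releases a model's output only if its score passes a threshold that has been certified safe, and the model keeps training on the same stream. Conformal Selective Acting (CSA; Khosravi and Huo, 2026) certifies a threshold of margin $\eta$ in $O(\eta^{-2}\log(m/\delta))$ rounds by splitting the error probability $\delta$ over a grid of $m$ thresholds. Its lower bound concerns one threshold on an i.i.d.\ stream, so it leaves open whether the Bonferroni term $\log m$ is needed. We show that if the largest safe threshold may rise $K$ times, the optimal certification time is
\[
\Theta\!\left(\frac{\min\{K,\log m\}+\log(1/\delta)}{\eta^2}\right).
\]
(i)~Under the assumptions of CSA, no procedure avoids the Bonferroni term, although the gates are nested and the risk is monotone. The proof builds one process that has a fixed frontier in one filtration and a rising frontier in another. (ii)~For bounded $K$ the grid is free, although uniform convergence over thresholds fails on adaptive streams. The proof replaces uniform convergence by a deviation inequality for all intervals through a fixed point. (iii)~For $K=0$, an explicit e-process attains the single-threshold lower bound, including its leading constant, uniformly in $m$. The Bonferroni term needs a selective risk, adaptive updates and a rising frontier together. It disappears when any one of them is removed.
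\end{abstract}

\section{The Application Environment}
\label{sec:setting}

\paragraph{A motivating scenario.}
A reporting unit runs a local model that answers numerical questions. A program checks every answer, and the checked answers are used to retrain both the model and its confidence score. The unit wants the most permissive score threshold at which released answers fail at rate at most $\alpha$. The score is a floating-point number, so the candidate thresholds can be spaced as finely as the unit likes. Does a finer grid force it to wait longer before it may release?

\paragraph{The deployment loop.}
We use the protocol of Khosravi and Huo~\cite{csa}. Each round produces a score, the output is released if the score is at most the deployed threshold, and the verifier's verdict is then observed. The law of a round may depend on all earlier rounds. A threshold is \emph{safe} if the outputs it currently admits fail with probability at most $\alpha$. The largest safe threshold is the \emph{frontier}. Training may raise the frontier but does not lower it.

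\paragraph{The contract.}
With probability at least $1-\delta$, no unsafe threshold may ever be deployed. This is the no-false-certification property of CSA \cite[Theorem~C.1]{csa}, from which its bound on realized risk is derived. CSA meets the contract with one e-process per threshold and a Bonferroni correction. It certifies a threshold of margin $\eta$ in $O(\eta^{-2}\log(m/\delta))$ rounds, against a lower bound of $\Omega(\eta^{-2}\log(1/\delta))$ \cite[Theorems~5.3 and~5.4]{csa}. Two of the open directions in \cite[Appendix~I]{csa} ask for lower bounds on adaptive streams and for schedules that move the error budget toward the active frontier. We determine, up to constants, how much such a schedule or any other method can gain.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item A lower bound of order $\eta^{-2}(\min\{K,\log m\}+\log(1/\delta))$ on certification time and on withheld outputs, for every procedure that tolerates $K$ rises (Theorem~\ref{thm:lower}).
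\item A matching procedure (Theorem~\ref{thm:upper}), based on a grid-free deviation inequality that holds on every adapted stream (Proposition~\ref{prop:anchor}).
\item For a fixed frontier, an e-process with the optimal leading constant on grids of any size (Theorem~\ref{thm:sharp}).
\item A classification of the settings in which the grid has a cost (Table~\ref{tab:cells}).
\end{enumerate}

\section{Why the Grid Matters in This Setting}
\label{sec:why}

\paragraph{Frontier side: the boundary hypothesis moves.}
If the frontier is fixed, one can test thresholds in increasing order, each at level $\delta$. An error requires rejecting the first unsafe threshold, so no correction is needed. If the frontier rises in response to the data, the first unsafe threshold depends on the evidence, and this argument fails.

\paragraph{Score side: uniform convergence fails.}
Even with a fixed frontier, ordered testing must wait for the slowest lower threshold. On independent data a uniform deviation bound controls this wait. An adaptive stream can instead place its scores by bisection and steer the noise toward one threshold. The largest deviation after $n\ge\log m$ rounds can then be of order $\sqrt{n\log m}$ \cite{rst,alon}.

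\paragraph{Neither failure is a lower bound.}
Both observations defeat particular analyses. A certifier needs only one safe threshold above its target, and it need not estimate the risk curve. Indeed, uniform convergence already fails with a fixed frontier, where we show that the grid costs nothing. A lower bound must make noise indistinguishable from a true margin, while keeping the risk monotone and the margin present in every round.

\section{Related Work via Three Ingredients}
\label{sec:related}

\subsection{The setting as a triple}

We describe a certification problem by its \emph{increment} (marginal or selective), its \emph{rounds} (independent or adaptive) and its \emph{frontier} (fixed or rising). A marginal increment is monotone in the threshold on every sample path. A selective increment is not, because admitting a correct answer lowers it. The \emph{grid cost} is the term added to $\log(1/\delta)$ in the certification time.

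\begin{table}[ht]
\centering\small
\caption{Grid cost, up to constant factors.}
\label{tab:cells}
\begin{tabular}{@{}lllll@{}}
\toprule
Increment & Rounds & Frontier & Grid cost & Source\\
\midrule
marginal & i.i.d. & fixed & none & \cite{rcps,arcps}\\
selective & i.i.d. & fixed & none & ordered testing \cite{ltt}, uniform bounds\\
selective & adaptive & rising & at most $\log m$ & CSA \cite{csa}\\
\midrule
marginal & adaptive & rising & none & Proposition~\ref{prop:escape}\\
selective & independent & rising & none & Proposition~\ref{prop:escape}\\
selective & adaptive & fixed & none & Theorems~\ref{thm:upper}, \ref{thm:sharp}\\
selective & adaptive & $K$ rises & $\min\{K,\log m\}$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Prior results as cells of the framework}

\emph{Risk control on i.i.d.\ data} avoids multiplicity through monotone losses \cite{rcps,arcps} or fixed-sequence testing \cite{ltt}. \emph{Uniform bands} for a distribution function are grid-free on i.i.d.\ data \cite{howard}. On adaptive data they are governed by sequential complexity, which is unbounded for thresholds \cite{rst,by,alon}. Mineiro and Howard~\cite{mineiro} give bands that are always valid and that shrink when the score laws are smooth. We assume no smoothness. \emph{Recent lower bounds} price the simultaneous anytime certification of many quantities \cite{shihab} and the auditing of a rich menu of acceptance rules on i.i.d.\ data \cite{choice}. Our menu is a single chain, and its cost comes from adaptivity. \emph{The closest result} is the upper bound of CSA. We know of no earlier lower bound for its problem that grows with $m$, and of no earlier grid-free upper bound for it on adaptive streams.

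Several tools below are borrowed. The e-process uses betting products \cite{wsr}, as CSA does. Requiring a whole family of tests to reject is the intersection--union principle \cite{berger}. Proposition~\ref{prop:anchor} is proved by chaining over predictable sequences, in the manner of \cite{rst}. The hard process reveals a hidden point digit by digit, as in feedback coding \cite{horstein} and bisection attacks \cite{by}. The new parts are the interval statistic and the two readings of the hard process.

\section{Method: Certifying Through Intervals}
\label{sec:method}

\subsection{Preliminaries}

Fix $\alpha\in(0,1)$ and the grid $\cQ=\{1,\dots,m\}$. A \emph{stream} is a sequence $(S_t,V_t)$ adapted to a filtration $(\cF_t)$. Here $S_t\in\{1,\dots,m+1\}$ is the score rounded up to the grid, with $m+1$ for scores above it, and $V_t\in\{0,1\}$ equals $1$ for a pass. Put
\[
X_t(q)=\ind{S_t\le q}(1-V_t-\alpha),\qquad
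\mu_t(q)=\EE[X_t(q)\mid\cF_{t-1}],\qquad
p_t(q)=\PP(S_t\le q\mid\cF_{t-1}).
\]
The selective risk is $r_t(q)=\alpha+\mu_t(q)/p_t(q)$. Threshold $q\in\cQ$ is safe at time $t$ if $\mu_t(q)\le0$. The frontier $q_t^\star$ is the largest safe threshold, or $0$ if there is none.

\begin{assumption}[Monotone risk and $K$ rises]
\label{ass:main}
Almost surely, \textbf{(M)} $p_t(1)>0$ and $r_t$ is nondecreasing on $\cQ$ for every $t$, and \textbf{(R)} $q_t^\star$ is nondecreasing in $t$, with at most $K$ strict increases.
\end{assumption}

Let $\cS_K$ be the class of such streams. Single-epoch CSA is valid on $\cS_\infty$. Call a stream \emph{improving} if $r_{t+1}(q)\le r_t(q)$ for all $t$ and $q$. This is the exact-stability condition of \cite{csa}, imposed at every threshold.

\begin{definition}[Certifier]
A certifier deploys thresholds $q_1\le q_2\le\cdots$ in $\{0\}\cup\cQ$, where $q_t$ is a function of $(S_s,V_s)_{s<t}$ and an independent random seed. It is \emph{$\delta$-valid} on a class if $\PP(\exists t:q_t>q_t^\star)\le\delta$ for every stream in the class.
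\end{definition}

Requiring $q_t$ to be nondecreasing loses nothing, since under (R) a running maximum preserves validity.

\begin{definition}[Margin, delay and withheld outputs]
\label{def:margin}
Threshold $q$ has \emph{margin $\eta$} if almost surely $\mu_t(k)\le-\eta$ for all $k\le q$ and all $t$. Its certification time and its number of withheld outputs are
\[
\tau_q=\inf\{t\ge0:q_{t+1}\ge q\},\qquad G_q=\sum_{t\ge1}\ind{q_t<S_t\le q}\le\tau_q .
\]
\end{definition}

Thus $\eta$ is a common value for the safe-side margins of \cite{csa} up to $q$. Under (M), the conditions $\mu_t(q)\le-\eta'$ and $p_t(1)\ge p$ for all $t$ give margin $p\eta'$. Throughout, $\delta\le1/8$, logarithms are natural, $\kl$ is the binary relative entropy, and
\[
\Lambda=\min\{K,\log m\}+\log(1/\delta).
\]

\subsection{The test statistic: one sum per interval}
\label{sec:stat}

\paragraph{Why intervals.}
Suppose we must decide between ``$k$ is unsafe'' and ``$q$ has a margin'', where $k\le q$. Every threshold in $[k,q]$ has positive mean in the first case and negative mean in the second. We may therefore read the evidence at any threshold in $[k,q]$, and change that threshold over time. We use this freedom to make many intervals share their evidence.

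\paragraph{Pivots.}
Consider a block of $n=2^h$ rounds, with $h\ge1$. For each level $0\le j<h$ and each positive multiple $s<n$ of $2^j$, sort $S_1,\dots,S_s$. The entries whose ranks are multiples of $2^j$ are \emph{level-$j$ pivots}. Each is named by the pair $(s,\text{rank})$ and is \emph{available} from round $s+1$ on. Names are ordered lexicographically.

For an interval $I\subseteq\cQ$, take the highest level that has an available pivot in $I$ at round $t$. Let $\phi_t(I)$ be the earliest pivot of that level in $I$. If $I$ contains no available pivot, let $\phi_t(I)=\min I$. Define
\[
Z(I)=\sum_{t=1}^nX_t(\phi_t(I)).
\]

\begin{proposition}[Anchored deviation inequality]
\label{prop:anchor}
There is a universal constant $C_0\ge1$ with the following property. For every stream, with or without Assumption~\ref{ass:main}, and every fixed $q\in\cQ$, with probability at least $7/8$,
\begin{equation}
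\label{eq:anchor}
\sum_{t=1}^n\min_{k\in I}\mu_t(k)-C_0\sqrt n\;\le\;Z(I)\;\le\;\sum_{t=1}^n\max_{k\in I}\mu_t(k)+C_0\sqrt n
\qquad\text{for all intervals }I\ni q .
\end{equation}
Proof in Appendix~\ref{app:anchor}.
\end{proposition}

The statistic does not depend on the anchor $q$. We anchor at the first unsafe threshold to prove validity, and at the target to prove power.

\subsection{The deployment rule: a median of block certificates}
\label{sec:rule}

If $K\le\log m$, let $n$ be the least power of two above $4C_0^2/\eta^2$, and let $R$ be the least odd integer that is at least $8\max\{K,\log(1/\delta)\}$. On each of $R$ consecutive blocks of $n$ rounds, compute
\begin{equation}
\label{eq:block}
\hat q=\max\{q\in\cQ: Z([k,q])\le-\eta n/2\text{ for all }k\le q\},\qquad\max\emptyset=0 .
\end{equation}
Abstain during these blocks, and afterwards deploy the median of the $R$ values.

If $K>\log m$, use a Bonferroni rule. Abstain for $n=\lceil2\log(m/\delta)/\eta^2\rceil$ rounds, and afterwards deploy
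\begin{equation}
\label{eq:plain}
\max\Bigl\{q\in\cQ:\sum_{t\le n}X_t(q)\le-\eta n/2\Bigr\}.
\end{equation}

\subsection{An e-process for a fixed frontier}
\label{sec:eproc}

When $K=0$, one change of threshold is enough to obtain the sharp constant. For $\eta<\alpha$ let $\lambda=\eta/(\alpha(1-\alpha))$, and put $\bar S_s=\min\{S_s,m\}$. For $k\in\cQ$ and $s\ge1$, define
\begin{equation}
\label{eq:eproc}
E_n^{k,s}=\prod_{t\le n,\ t<s}\bigl(1-\lambda X_t(k)\bigr)\prod_{s<t\le n}\bigl(1-\lambda X_t(\max\{k,\bar S_s\})\bigr),
\qquad E_n^k=\sum_{s\ge1}\frac{E_n^{k,s}}{s(s+1)} .
\end{equation}
Let $q_{n+1}$ be the largest $q\in\{0\}\cup\cQ$ such that $\max_{t\le n}E_t^k\ge1/\delta$ for all $1\le k\le q$.

\section{Theorems and Their Implications}
\label{sec:theory}

\subsection{Necessity: the cost of each permitted rise}

\paragraph{Motivation.}
Only one threshold is on the boundary at a time, so dividing $\delta$ among all $m$ looks wasteful. Can a better allocation remove the term $\log m$?

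\begin{theorem}[Lower bound]
\label{thm:lower}
There are $c,\eta_0>0$, depending only on $\alpha$, such that the following holds for all $m\ge1$, $K\in\{0,1,\dots,\infty\}$, $\eta\le\eta_0$ and $\delta\le1/8$. Let a certifier be $\delta$-valid on the improving streams in $\cS_K$. Then there are a stream in $\cS_0$ and a threshold $q$ with margin $\eta$ such that
\[
\PP\bigl(\tau_q\ge G_q\ge c\Lambda/\eta^2\bigr)\ge1/2 .
\]
On this stream every threshold is always safe, and $p_t(1)\ge1/2$. Proof in Appendices~\ref{app:hard} and~\ref{app:lower}.
\end{theorem}

\paragraph{Implications.}
With $K=\infty$, the rate $\eta^{-2}\log(m/\delta)$ of CSA is optimal in all three parameters. In particular, no delay bound holds for an unrounded real score. The loss is counted in withheld outputs, so deploying a nearby threshold does not avoid it. The frontier of the slow stream never moves. A certifier therefore pays for the rises it is required to tolerate, whether or not they occur, and it cannot adapt to $K$.

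\subsection{Sufficiency: a bounded number of rises makes the grid free}

\paragraph{Motivation.}
The scores may change in every round even when the frontier rarely does. Does that adaptivity alone cost $\log m$?

\begin{theorem}[Upper bound]
\label{thm:upper}
For $\eta\le1$, the certifier of Section~\ref{sec:rule} is $\delta$-valid on $\cS_K$. There is a universal $C$ such that every threshold $q$ with margin $\eta$ satisfies $\PP(\tau_q\le C\Lambda/\eta^2)\ge1-\delta$. A version that does not know $\eta$ satisfies the same statements with $\Lambda+\log\log(3/\eta)$ in place of $\Lambda$. Proof in Appendix~\ref{app:upper}.
\end{theorem}

\begin{corollary}[Minimax certification time]
Let $n^\star$ be the least $n$ for which some certifier is $\delta$-valid on $\cS_K$ and has $\PP(\tau_q\le n)\ge1-\delta$ for every stream in $\cS_K$ and every $q$ with margin $\eta$. For $\eta\le\eta_0$,
\[
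c\,\Lambda/\eta^2\le n^\star\le C\,\Lambda/\eta^2 .
\]
\end{corollary}

\paragraph{Implications.}
Each permitted rise costs about $\eta^{-2}$ rounds, until $K$ reaches $\log m$ and the Bonferroni rule takes over. For bounded $K$, the improvement on the bound of CSA is unbounded as the grid is refined. An iterated logarithm for unknown margins is needed even for one threshold \cite{farrell}.

\subsection{Sharpness: the leading constant under a fixed frontier}

\paragraph{Motivation.}
One threshold on an i.i.d.\ Bernoulli stream needs $\kl(1-\delta,\delta)/\kl(\alpha-\eta,\alpha)$ rounds in expectation \cite[Theorem~5.4]{csa}. How much do an arbitrary grid and adaptive scores add?

\begin{theorem}[First-order optimality on every grid]
\label{thm:sharp}
Let $0<\eta<\alpha$ and $w=\log\frac{\alpha(1-\alpha+\eta)}{(1-\alpha)(\alpha-\eta)}$. The certifier of Section~\ref{sec:eproc} is $\delta$-valid on $\cS_0$. If $q$ has margin $\eta$ and $\beta\in(0,1)$, then $\PP(\tau_q>n)\le\beta$ whenever
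\begin{equation}
\label{eq:sharp}
(n-1)\kl(\alpha-\eta,\alpha)\ge\log\frac{(n+1)(n+2)}{\delta}+w\sqrt{\frac n2\log\frac{n+1}{\beta}} .
\end{equation}
Hence $\EE\tau_q\le(1+o(1))\log(1/\delta)/\kl(\alpha-\eta,\alpha)$ as $\delta\to0$, uniformly over $m$, $q$ and the stream. Proof in Appendix~\ref{app:sharp}.
\end{theorem}

\paragraph{Implications.}
To first order they add nothing. The lower bound of \cite{csa} is thus asymptotically exact when the frontier is fixed, and it misses a term of order $\eta^{-2}\log m$ when the frontier may rise freely.

\subsection{Minimality: all three ingredients are needed}

\paragraph{Motivation.}
Fixing the frontier removes the grid cost. Standard arguments show that removing either of the other two ingredients does so too.

\begin{proposition}
\label{prop:escape}
For a universal $C$, run rule~\eqref{eq:plain} with $n=\lceil C\log(1/\delta)/\eta^2\rceil$. It is $\delta$-valid with $K=\infty$, and $\PP(\tau_q\le n)\ge1-\delta$ for every $q$ with margin $\eta$, in each of two cases:
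\begin{enumerate}[label=(\alph*),nosep]
\item each $(S_t,V_t)$ is independent of $\cF_{t-1}$;
\item $X_t(q)$ is replaced, in the rule and in the definitions of safety and margin, by the marginal increment $\ind{S_t\le q}(1-V_t)-\alpha$.
\end{enumerate}
Proof in Appendix~\ref{app:escape}.
\end{proposition}

\paragraph{Implications.}
Khosravi and Huo distinguish selective from marginal risk as targets. On adaptive streams with a rising frontier, the two also differ in sample complexity, by a factor of order $\log m$ at fixed $\delta$.

\section{Conclusion and Discussion}

\paragraph{Summary.}
The grid cost of certifying selective risk on an adaptive stream is $\min\{K,\log m\}$. The Bonferroni correction in CSA is order-optimal under its own assumptions, and a bound on the number of rises allows it to be removed.

\paragraph{Scope and limitations.}
The lower bound concerns procedures that never deploy an unsafe threshold. It does not cover controllers that only bound realized risk and may offset unsafe rounds against safe ones. On the slow stream the risks of safe thresholds fluctuate, and thresholds above the target may have risk exactly $\alpha$. The grid-free upper bounds need a declared $K$ and a margin at every threshold up to the target, whereas the bound of CSA uses only the target's own margin. The sharp constant in front of $\min\{K,\log m\}$, including its dependence on $\alpha$, remains open.

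\paragraph{What this paper is and is not.}
This is a minimax analysis, with no experiments. The constants in Theorems~\ref{thm:lower} and~\ref{thm:upper} are not optimized, and we claim no practical gain on the $15$-point grids used in \cite{csa}.

\appendix

\section{The hard process}
\label{app:hard}

We use Azuma's inequality in its maximal form. If each of $n$ martingale differences lies in a predictable interval of length $w$, their partial sums reach $b>0$ with probability at most $\exp(-2b^2/(nw^2))$.

\subsection{Construction}

\paragraph{Overview.}
A hidden threshold $x$ is revealed a few digits at a time, in phases of about $\eta^{-2}$ rounds. An observer who knows $x$ sees a margin at every threshold below $x$. A second observer sees mean zero from some truncation of $x$ upward, and attributes the good results between that truncation and $x$ to chance. For the two views to agree, the advantage of each candidate for $x$ must be balanced by candidates above it. This requires a ladder of score values. The higher rungs carry less probability, so their likelihood ratios move faster. A moving pointer retires them before those ratios move far.

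\paragraph{Parameters.}
Let $D\ge1$ satisfy $3^D+1\le m$. Call the lowest grid point $\bot$, and label the next $3^D$ points by the words $\{0,1,2\}^D$ in lexicographic order. No score will exceed these points. Put
\[
\theta=5\eta,\qquad a=\min\{\alpha,1-\alpha\},
\]
and let $\ell=2^d$ be the largest power of two not exceeding $c_0/\eta^2$. The constant $c_0=c_0(\alpha)$ is fixed in Lemma~\ref{lem:alarm}. Choose $\eta_0$ so that $\eta\le\eta_0$ implies $\ell\ge2$ and $250\,\theta/a\le1/8$.

\paragraph{Phases.}
Draw $x$ uniformly from $\{0,1,2\}^D$, and cut it after every $0$ into nonempty \emph{segments}. There is one phase for each segment, in order. At the start of a phase write $x=uy$, where $u$ consists of the earlier segments and $y\in\{0,1,2\}^B$ with $B\ge1$. Each phase has its own independent fair coin $\gamma\in\{\sL,\sH\}$. We number the rounds within a phase by $s=1,2,\dots$.

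\paragraph{Pointer and rungs.}
List the words of $\{1,2\}^d$ in decreasing order. Pad each with $2$'s, or truncate it, to length $B$. This gives $z_1\ge\dots\ge z_\ell$, with $z_1=2\cdots2$. A word $y'\in\{0,1,2\}^B$ is \emph{alive} in round $s$ if $y'\le z_s$. Its \emph{depth} $g_s(y')$ is then the length of its longest common prefix with $z_s$. The possible scores in round $s$ are the rungs $b_{-1}<b_0<\dots<b_B$, where
\[
b_{-1}=\bot,\qquad b_i=u\,z_s[1..i]\,0^{B-i}\quad(0\le i\le B).
\]
We use four facts about this ordering.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item If $y$ is alive with depth $g$, then $b_g$ is $x$ with its digits after position $|u|+g$ set to $0$. Also $x<b_{g+1}$ if $g<B$.
\item The depth of a word is nondecreasing while it is alive, because $y'\le z_{s+1}\le z_s$.
\item Whether a word is alive, and its depth, depend only on its first segment. The depth is at most the length of that segment. Both statements hold because $z_s$ has no digit $0$.
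\item There are $z_s[i+1]\,3^{B-i-1}$ alive words of depth $i<B$, and one of depth $B$. The count at depth $i$ is thus at most $6$ times the count at depth $i+1$.
\end{enumerate}

\paragraph{Profiles.}
The \emph{profile} of a law on $\{b_{-1},\dots,b_B\}\times\{0,1\}$ is the function $f(i)=\EE X(b_i)$. Let $Q_s$ put mass $1/2$ on $\bot$, mass $1/(4i(i+1))$ on $b_i$ for $1\le i\le B$, and the remaining mass, at least $1/4$, on $b_0$. Under $Q_s$ the verdict is an independent failure with probability $\alpha$, so the profile is zero. Given numbers $\rho_0,\dots,\rho_{B-1}\in[0,24]$, define for $0\le g\le B$
\begin{align}
f^{\sH,g}(i)&=-100\,\theta\,\ind{i<g},\label{eq:H}\\
f^{\sL,g}(i)&=-100\,\theta\,\ind{i<0}-\theta\,\ind{i=g<B}+\theta\rho_i\,\ind{0\le i=g-1}.\label{eq:L}
\end{align}

We realize each such profile $f$ by modifying $Q_s$. Let $\Delta_i=f(i)-f(i-1)$, with $f(-2)=0$. If $\Delta_i>0$, add mass $\Delta_i/(1-\alpha)$ to the outcome $(b_i,\text{fail})$. If $\Delta_i<0$, add mass $|\Delta_i|/\alpha$ to $(b_i,\text{pass})$. Remove the same total mass from $b_0$, in the proportions $\alpha$ fail to $1-\alpha$ pass. The removal does not affect the profile. Since $\sum_i|\Delta_i|\le250\,\theta$, the mass moved is at most $250\,\theta/a\le1/8$. We obtain a probability law $P_s^{\gamma,g}$ with profile $f^{\gamma,g}$.

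Only rungs $b_i$ with $i\le g+1$ are changed, and each outcome on them has $Q_s$-mass at least $a/(4(g+2)^2)$. Therefore
\begin{equation}
\label{eq:ratio}
\bigl|P_s^{\gamma,g}/Q_s-1\bigr|\le C_1\eta\,(g+2)^2,\qquad C_1=5000/a^2 .
\end{equation}

\paragraph{Running a phase.}
Start with weights $W_0(y',\gamma')=1$ for all words and both coin values. In round $s$, do the following.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Let $\pi_i$ be the sum of $W_{s-1}(y',\sL)$ over alive words of depth $i$, and set $\rho_i=\pi_i/\pi_{i+1}$.
\item Draw the score and verdict $O_s$ from $P_s^{\gamma,g_s(y)}$.
\item For alive $y'$ and both $\gamma'$, set $W_s(y',\gamma')=W_{s-1}(y',\gamma')\,P_s^{\gamma',g_s(y')}(O_s)/Q_s(O_s)$.
\item If $s<\ell$, raise an \emph{alarm} when $W_s(y',\gamma')\notin[1/2,2]$ for some $\gamma'$ and some $y'$ alive in round $s+1$.
\item End the phase if $s=\ell$, if there is an alarm, or if $y$ is not alive in round $s+1$. When the phase ends, announce its segment.
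\end{enumerate}
While a phase continues, all weights used in step~1 lie in $[1/2,2]$. By (F4), $\rho_i\le24$, as required. Given $u$, the weights and alarms are functions of the observations alone.

Let $T\le D\ell$ be the final round of the final phase. After $T$, every round has score $\bot$ and passes. For a round $t\le T$ that is round $s$ of its phase, put
\[
k_t=b_0\ \text{ if }\gamma=\sL,\qquad k_t=b_{g_s(y)}\ \text{ if }\gamma=\sH .
\]

\subsection{Two readings of the process}

Let $\cP_t$ be generated by the observations and announcements up to the end of round $t$.

\begin{lemma}[Posterior]
\label{lem:post}
Suppose round $t$ is round $s$ of a phase. Given $\cP_{t-1}$, with or without the coins of earlier phases, the law of $(y,\gamma)$ is proportional to $W_{s-1}(y,\gamma)\ind{y\le z_s}$.
\end{lemma}

\begin{proof}
By (F3), a phase depends on its word $y$ only through the segment announced at its end. By induction over phases, $(y,\gamma)$ is therefore uniform at the start of each phase, given the past and the earlier coins. Reaching round $s$ means that no alarm has occurred and that $y\le z_s$. The first condition depends only on the observations. For $y\le z_s$, their likelihood is $W_{s-1}(y,\gamma)\prod_{r<s}Q_r(O_r)$. Bayes' rule gives the claim.
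\end{proof}

\begin{lemma}[Fixed reading]
\label{lem:fixed}
Condition on any value of $x$, and use the filtration $(\cP_t)$. The resulting stream satisfies (M), every threshold is always safe, and $p_t(1)\ge1/2$. The grid point $x^-$ immediately below $x$ has margin $\eta$.
\end{lemma}

\begin{proof}
After $T$ we have $\mu_t\equiv-\alpha$ and $p_t\equiv1$. Let $t\le T$, and let $g$ be the current depth of $y$. By Lemma~\ref{lem:post}, the conditional probability $\chi$ that $\gamma=\sH$ lies in $[1/5,4/5]$. The conditional profile $\chi f^{\sH,g}+(1-\chi)f^{\sL,g}$ equals $\theta$ times
\[
\begin{cases}
-100, & i=-1,\\
-100\chi, & 0\le i<g-1,\\
-100\chi+(1-\chi)\rho_{g-1}, & 0\le i=g-1,\\
-(1-\chi)\ind{g<B}, & i=g,\\
0, & i>g .
\end{cases}
\]
Since $100\chi\ge25(1-\chi)$ and $\rho_{g-1}\le24$, the third entry is at most $-(1-\chi)$. So $\mu_t$ is nonpositive and nondecreasing. As $p_t$ is nondecreasing, $\mu_t/p_t$ is nondecreasing too, which is (M). No mass is removed from $\bot$, so $p_t(1)\ge1/2$.

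If $g<B$, then $x^-<b_{g+1}$ by (F1). If $g=B$, then $x^-<x=b_B$. In both cases $\mu_t(k)\le-(1-\chi)\theta\le-\eta$ for all $k\le x^-$.
\end{proof}

For the second reading, let $\cN_{t-1}$ be generated by $\cP_{t-1}$, the coins of all phases that begin by round $t$, and the segments of those phases whose coin is $\sH$. This is a filtration, and $k_t$ is predictable for it by (F3).

\begin{lemma}[Rising reading]
\label{lem:rising}
In the filtration $(\cN_t)$,
\begin{equation}
\label{eq:rising}
\mu_t(q)=-100\,\theta\,\ind{q<k_t}\qquad(t\le T).
\end{equation}
The sequence $(k_t)_{t\le T}$ is nondecreasing, with at most $D$ strict increases. The stream satisfies (M) and is improving.
\end{lemma}

\begin{proof}
In an $\sH$-phase the depth is known, and \eqref{eq:rising} is \eqref{eq:H}. In an $\sL$-phase, Lemma~\ref{lem:post} gives depth $i$ a probability proportional to $\pi_i$. The average of \eqref{eq:L} at an index $0\le i<B$ is proportional to $-\pi_i+\rho_i\pi_{i+1}=0$. At $i=B$ it is $0$, and at $i=-1$ it is $-100\,\theta$. This proves \eqref{eq:rising}, and (M) follows as in Lemma~\ref{lem:fixed}.

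By (F1)--(F3), $k_t$ is a prefix of $x$ padded with zeros, and the length of that prefix never decreases. So $k_t$ is nondecreasing and increases at most $D$ times.

For $t\le T$, the risk $r_t(q)$ equals $\alpha$ if $q\ge k_t$ and $\alpha-100\,\theta/p_t(q)$ otherwise. After $T$ it is $0$. It remains to check that, up to time $T$, $p_t(q)$ does not increase once $q<k_t$. The mass of $\bot$ is always $1/2+100\,\theta/\alpha$. If $q<b_0$, then $p_t(q)$ equals this mass in the present phase and in all later ones. Otherwise we are in an $\sH$-phase with $b_0\le q<b_g$. The rungs $b_0,\dots,b_g$ then stay in place for the rest of the phase, and the masses of $b_0,\dots,b_{g-1}$ are the same under $P^{\sH,g'}$ for every $g'\ge g$. So $p_t(q)$ is constant until the phase ends. In later phases $q<b_0$, and $p_t(q)$ drops to the mass of $\bot$.
\end{proof}

\subsection{Phases are long}

Fix the prefix $u$ of a phase. Let $\QQ$ be the law under which $O_1,\dots,O_\ell$ are independent and $O_s\sim Q_s$. Compute the weights from these observations up to the first alarm.

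\begin{lemma}[Alarms are rare]
\label{lem:alarm}
If $c_0$ is small enough in terms of $\alpha$, an alarm occurs with $\QQ$-probability at most $1/14$.
\end{lemma}

\begin{proof}
For $i\ge0$, put
\[
\beta_i=\frac1{4(i+1)(i+2)},\qquad v_i=C_1^2c_0(i+2)^42^{-i}.
\]
Choose $c_0$ so that $v_i\le\beta_i$ for all $i$ and
\begin{equation}
\label{eq:union}
\sum_{i\ge0}2^{i+2}\exp\bigl(-\beta_i^2/(2v_i)\bigr)\le1/14 .
\end{equation}
This is possible because $\beta_i^2/v_i\ge2^i/(16C_1^2c_0(i+2)^8)$.

Let $\xi_s(i,\gamma')=P_s^{\gamma',i}(O_s)/Q_s(O_s)-1$ up to and including the round of the first alarm, and let it be $0$ afterwards. Under $\QQ$ these are martingale differences. By \eqref{eq:ratio}, they are bounded by $e_i=C_1\eta(i+2)^2$.

Let $i\le\min\{d-1,B\}$. For each word in $\{1,2\}^i$, the rounds in which $z_s$ begins with that word form an interval of length $\ell2^{-i}$. We have $\ell2^{-i}e_i^2\le v_i$, and in particular $e_i\le1/2$. Apply Azuma's inequality to each such $i$, each of the $2^i$ intervals, both coins and both signs. By \eqref{eq:union}, with probability at least $13/14$, every sum of $\xi_s(i,\gamma')$ over an initial part of one of these intervals is at most $\beta_i$ in absolute value. Since $|\log(1+\xi)-\xi|\le\xi^2$ for $|\xi|\le1/2$, the corresponding sums of $\log(1+\xi_s(i,\gamma'))$ are at most $\beta_i+v_i\le2\beta_i$ in absolute value.

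Work on this event. Suppose no alarm occurs before round $s<\ell$, and let $y'$ be alive in round $s+1$. Then $g_r(y')<d$ for all $r\le s$, since a word that shares its first $d$ digits with $z_r$ exceeds $z_{r+1}$. By (F2), the rounds $r\le s$ with $g_r(y')=i$, if there are any, form an initial part of the interval of $y'[1..i]$. Hence
\[
|\log W_s(y',\gamma')|\le\sum_{i\ge0}2\beta_i=\tfrac12<\log2 .
\]
So round $s$ raises no alarm either.
\end{proof}

Call a phase \emph{costly} if its segment begins with $1$ and at least $\ell/16$ of its rounds $s\le\ell/2$ have score $b_0$. In those rounds $z_s$ begins with $2$, so the depth of $y$ is $0$. For either coin, they satisfy
\begin{equation}
\label{eq:costly}
S_t=b_0=k_t\le x^- .
\end{equation}

\begin{lemma}
\label{lem:costly}
Given the observations and announcements before it, each phase is costly with probability at least $1/84$.
\end{lemma}

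\begin{proof}
Under $\QQ$, the fraction of the first $\ell/2$ scores that equal $b_0$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Let $A$ be the event that this happens and that rounds $1,\dots,\ell/2$ raise no alarm. By Lemma~\ref{lem:alarm}, $\QQ(A)\ge1/14$.

With probability $1/3$, the word $y$ begins with $1$. It is then alive through round $\ell/2+1$, where the pointer is $12\cdots2$. Given such a $y$ and either coin, $A$ has probability $\EE_{\QQ}[W_{\ell/2}(y,\gamma)\mathbf 1_A]\ge\QQ(A)/2\ge1/28$.
\end{proof}

\section{Deferred proofs}

\subsection{Lower bound (Theorem~\ref{thm:lower})}
\label{app:lower}

\begin{proof}
We prove the bound separately for each term of $\Lambda$ and use the stream for the larger one.

\textbf{The term $\log(1/\delta)$.}
This is the usual change of measure, as in \cite{csa}. Let $S_t\equiv1$, so that $G_1=\tau_1$. Take i.i.d.\ failures with probability $\alpha-\eta$ or $\alpha+\eta$. The first stream has all the properties in the theorem with $q=1$. The second is an improving stream in $\cS_0$ with frontier $0$, so it gives $\{\tau_1\le n\}$ probability at most $\delta$. If the first gives this event probability at least $1/2$, the data-processing inequality yields
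\[
n\kl(\alpha-\eta,\alpha+\eta)\ge\kl(\tfrac12,\delta)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta .
\]
Moreover $\kl(\alpha-\eta,\alpha+\eta)\le4\eta^2/((\alpha+\eta)(1-\alpha-\eta))$. So on the first stream, $G_1\ge c\log(1/\delta)/\eta^2$ with probability at least $1/2$.

\textbf{The term $\min\{K,\log m\}$.}
By the first part, we may assume that this minimum exceeds a large universal constant. Run the process of Appendix~\ref{app:hard} with
\[
D=\min\{K-1,\lfloor\log_3(m-1)\rfloor\}\ge\tfrac12\min\{K,\log m\}.
\]

In the rising reading, the thresholds $q\ge k_t$ have risk exactly $\alpha$. To make them unsafe, fix $0<\epsilon<100\,\theta$. In each round $t\le T$, independently with probability $\epsilon$, report a failure regardless of the verdict. The underlying process runs unchanged, and the new random choices are added to $(\cN_t)$ as they are made. Up to time $T$, the reported stream has risk $r_t+\epsilon(1-r_t)$. By Lemma~\ref{lem:rising}, it satisfies (M), it is improving, and its first unsafe threshold is $k_t$ for $t\le T$. After $T$ its frontier is $m$. It thus has at most $D+1\le K$ rises, and the certifier is $\delta$-valid on it.

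The reported and original observations differ with probability at most $\epsilon D\ell$. Letting $\epsilon\to0$, we find that on the original process
\begin{equation}
\label{eq:blocked}
\PP(q_t<k_t\text{ for all }t\le T)\ge1-\delta\ge7/8 .
\end{equation}

Let $N=\lfloor D/6\rfloor$. The number of phases is at least the number of zeros in $x$, which is binomial with mean $D/3$. As $D$ is large, there are at least $N$ phases with probability at least $7/8$. Count any missing phase as costly. By Lemma~\ref{lem:costly} and Azuma's inequality, at least $N/168$ of the first $N$ phases are costly, also with probability at least $7/8$.

On the event in \eqref{eq:blocked}, each round satisfying \eqref{eq:costly} has $q_t<S_t\le x^-$. Therefore
\[
\PP\Bigl(G_{x^-}\ge\frac{N}{168}\cdot\frac{\ell}{16}\Bigr)\ge\frac58 .
\]
The same bound holds conditionally on at least one value of $x$. By Lemma~\ref{lem:fixed}, that conditional stream and $q=x^-$ have the required properties. Finally, $\ell>c_0/(2\eta^2)$.
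\end{proof}

\begin{remark}[Hidden information is not essential]
The reported stream carries auxiliary variables that the certifier does not see. They take finitely many values, so they can be generated one at a time from their conditional laws, using independent seeds. With the seeds fixed, the law of each round is a deterministic function of the earlier reported scores and verdicts, and its risks are unchanged. The reported stream is a mixture of such streams. The proof therefore needs validity only on streams whose filtration is generated by the scores and verdicts.
\end{remark}

\subsection{Anchored deviation inequality (Proposition~\ref{prop:anchor})}
\label{app:anchor}

\begin{proof}
\textbf{A finite family of predictable sequences.}
For $0\le j\le h$, a \emph{$j$-script} $\omega$ assigns to each level $i\in\{j,\dots,h-1\}$ either one pivot name or nothing. Let $\psi_t^\omega$ be the value of the highest-level pivot of $\omega$ that is available at round $t$, or $q$ if there is none. For fixed $\omega$ this sequence is predictable. (The definitions of $X_t$ and $\mu_t$ also make sense at the value $m+1$.)

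Level $i$ allows at most $4^{h-i}$ choices. With $\nu=h-j$, there are thus at most $2^{\nu(\nu+1)}$ $j$-scripts. The only $h$-script gives the constant sequence $q$. For $j<h$, let $\omega^+$ be the $(j+1)$-script obtained by dropping level $j$, and put
\[
\Gamma_t^\omega=X_t(\psi_t^\omega)-X_t(\psi_t^{\omega^+})\in[-1,1].
\]

\textbf{Concentration.}
For $|v|\le1/2$ we have $e^{v-v^2}\le1+v$. Hence, for $|\lambda|\le1/2$,
\[
\EE\exp\Bigl(\lambda\sum_t\bigl(\Gamma_t^\omega-\EE[\Gamma_t^\omega\mid\cF_{t-1}]\bigr)-\lambda^2\sum_t(\Gamma_t^\omega)^2\Bigr)\le1 .
\]
Take $\lambda=\pm2^{-j/2-1}$ and apply Markov's inequality. Except with probability $\sum_{\nu\ge1}2^{\nu(\nu+1)+1}e^{-(\nu+3)^2}<1/16$, every $j<h$ and every $j$-script satisfy
\begin{equation}
\label{eq:link}
\Bigl|\sum_t\bigl(\Gamma_t^\omega-\EE[\Gamma_t^\omega\mid\cF_{t-1}]\bigr)\Bigr|\le2^{-j/2-1}\sum_t(\Gamma_t^\omega)^2+2^{j/2+1}(\nu+3)^2 .
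\end{equation}
By Azuma's inequality, $|\sum_t(X_t(q)-\mu_t(q))|\le2\sqrt n$ except with probability $2e^{-8}<1/16$. Fix a sample path on which all these bounds hold, and fix an interval $I\ni q$.

\textbf{The scripts of $I$.}
Let $\omega_j$ assign to each level $i\ge j$ the earliest level-$i$ pivot in $I$, if there is one. Then $\omega_j^+=\omega_{j+1}$, and every $\psi_t^{\omega_j}$ lies in $I$. We claim that
\begin{equation}
\label{eq:count}
\sum_t(\Gamma_t^{\omega_j})^2\le2^{j+2}.
\end{equation}
This is immediate for $j=h-1$, so let $j\le h-2$. If $\Gamma_t^{\omega_j}\ne0$, then $S_t\in I$ and no level-$(j+1)$ pivot in $I$ is available at round $t$. Take the last such $t$, and let $s\ge0$ be the largest multiple of $2^{j+1}$ below $t$. Those of $S_1,\dots,S_s$ that lie in $I$ have consecutive ranks, none of which is a multiple of $2^{j+1}$. So there are fewer than $2^{j+1}$ of them. Since $t-s\le2^{j+1}$, \eqref{eq:count} follows.

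Write $\psi_t=\psi_t^{\omega_0}$. Summing \eqref{eq:link} over $j$ and using \eqref{eq:count} gives
\[
\Bigl|\sum_t\bigl(X_t(\psi_t)-\mu_t(\psi_t)\bigr)\Bigr|\le2\sqrt n+2\sqrt n\sum_{\nu\ge1}2^{-\nu/2}\bigl(1+(\nu+3)^2\bigr)=:(C_0-1)\sqrt n .
\]

\textbf{Comparison with $Z(I)$.}
Once $I$ contains an available pivot, $\psi_t=\phi_t(I)$. Every past score is a level-$0$ pivot, so this holds after the first round whose score lies in $I$. Before that round $S_t\notin I$, so $X_t$ is constant on $I$. Thus $|Z(I)-\sum_tX_t(\psi_t)|\le1$. Since $\psi_t\in I$ for all $t$, we obtain \eqref{eq:anchor}.
\end{proof}

\subsection{Upper bound (Theorem~\ref{thm:upper})}
\label{app:upper}

\begin{proof}
\textbf{Case $K\le\log m$.}
Here $C_0\sqrt n<\eta n/2$ and $Rn=O(\Lambda/\eta^2)$. Give each block an anchor that is determined by the history before the block. Call the block \emph{bad} if \eqref{eq:anchor} fails at its anchor. By Proposition~\ref{prop:anchor}, applied conditionally, this has probability at most $1/8$ given that history. By Azuma's inequality, fewer than $3R/8$ blocks are bad, except with probability $e^{-R/8}\le\delta$.

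For validity, use the anchor $k=\min\{q_t^\star+1,m\}$, where $t$ is the first round of the block. Suppose the block is not bad and the frontier is constant on it. If the frontier is $m$, then $\hat q$ cannot exceed it. Otherwise all thresholds from $k$ upward are unsafe throughout the block. Then $Z([k,q])\ge-C_0\sqrt n>-\eta n/2$ for every $q\ge k$, and \eqref{eq:block} gives $\hat q<k$. The frontier changes within at most $K\le R/8$ blocks. So more than half of the values $\hat q$ are at most $q_{Rn}^\star$, and so is their median. By (R), the median remains safe.

For power, let $q$ have margin $\eta$, and anchor every block at $q$. If a block is not bad, then $Z([k,q])\le-\eta n+C_0\sqrt n<-\eta n/2$ for all $k\le q$, so $\hat q\ge q$. The median is therefore at least $q$ with probability at least $1-\delta$.

\textbf{Case $K>\log m$.}
If the deployed threshold $q$ is unsafe at some later time, then by (R) it was unsafe in rounds $1,\dots,n$. Hence $\sum_{t\le n}(X_t(q)-\mu_t(q))\le-\eta n/2$. By Azuma's inequality and a union bound, this has probability at most $me^{-n\eta^2/2}\le\delta$. Similarly, a threshold with margin $\eta$ fails the test in \eqref{eq:plain} with probability at most $e^{-n\eta^2/2}\le\delta$.

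\textbf{Unknown margin.}
For each $i\ge1$, run the certifier with margin $2^{-i}$ and level $\delta/(i(i+1))$. Deploy the largest of their thresholds. The levels sum to $\delta$, which gives validity. The least $i\ge1$ with $2^{-i}\le\eta$ gives the delay bound.
\end{proof}

\subsection{First-order optimality (Theorem~\ref{thm:sharp})}
\label{app:sharp}

\begin{proof}
\textbf{Validity.}
All factors in \eqref{eq:eproc} are at least $1-\eta/\alpha>0$. Condition on $\cF_0$, which fixes the frontier $q^\star$. If $q^\star=m$, there is nothing to prove. Otherwise let $k=q^\star+1$. Each factor of $E^{k,s}$ uses a predictable unsafe threshold, so $E^k$ is a nonnegative supermartingale starting at $1$. A false certification requires $E^k$ to reach $1/\delta$. By Ville's inequality this has probability at most $\delta$.

\textbf{Reduction to $n+1$ products.}
For $1\le s\le n+1$, put
\[
F^s=\prod_{t<s}\bigl(1-\lambda X_t(q)\bigr)\prod_{s<t\le n}\bigl(1-\lambda X_t(\min\{q,S_s\})\bigr).
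\]
Given $k\le q$, let $s$ be the first round up to $n$ with $k<S_s\le q$, or $n+1$ if there is none. Before $s$ we have $X_t(k)=X_t(q)$. After $s$, both $E_n^{k,s}$ and $F^s$ use the threshold $S_s$. Hence $E_n^{k,s}=F^s$, and on every sample path
\[
\min_{k\le q}E_n^k\ge\frac{\min_{s\le n+1}F^s}{(n+1)(n+2)} .
\]

\textbf{Growth.}
By concavity, for $X\in[-\alpha,1-\alpha]$,
\[
\log(1-\lambda X)\ge(\alpha+X)\log\frac{\alpha-\eta}{\alpha}+(1-\alpha-X)\log\frac{1-\alpha+\eta}{1-\alpha}.
\]
The right side is affine and decreasing in $X$, and it equals $\kl(\alpha-\eta,\alpha)$ at $X=-\eta$. Each $F^s$ has $n-1$ or $n$ factors, all at predictable thresholds at most $q$. The logarithm of each factor thus has conditional mean at least $\kl(\alpha-\eta,\alpha)$, and it lies in an interval of length $w$. By Azuma's inequality and a union bound over $s$, with probability at least $1-\beta$,
\[
\min_{s\le n+1}\log F^s\ge(n-1)\kl(\alpha-\eta,\alpha)-w\sqrt{\frac n2\log\frac{n+1}\beta}.
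\]
Under \eqref{eq:sharp}, this gives $\tau_q\le n$.

Finally, fix $\epsilon>0$ and take $\beta=n^{-2}$. For $\delta$ small in terms of $(\alpha,\eta,\epsilon)$, condition \eqref{eq:sharp} holds for all $n\ge(1+\epsilon)\log(1/\delta)/\kl(\alpha-\eta,\alpha)$. Summing the tail probabilities gives the bound on $\EE\tau_q$.
\end{proof}

\subsection{Removing one ingredient (Proposition~\ref{prop:escape})}
\label{app:escape}

\begin{proof}
In both cases, power follows from Azuma's inequality at the target threshold. For validity, note that a false certification gives a threshold $q$ that is unsafe in rounds $1,\dots,n$ and has $\sum_{t\le n}X_t(q)\le-\eta n/2$.

(a) Let $U=\max_q|\sum_{t\le n}(X_t(q)-\mu_t(q))|$. Symmetrization with independent signs $\varepsilon_t$ gives $\EE U\le2\,\EE\max_q|\sum_t\varepsilon_tX_t(q)|$. Once the scores are sorted, the last sums are partial sums of independent centered terms bounded by $1$. Doob's $L^2$ inequality gives $\EE U\le4\sqrt n$. Changing one round changes $U$ by at most $1$. By the bounded-differences inequality, $U\le4\sqrt n+\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$. For large $C$ this is below $\eta n/2$, which rules out a false certification.

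(b) Let $k_t=\min\{q_t^\star+1,m\}$, a predictable sequence. After a false certification of $q$, each $k_t$ with $t\le n$ is unsafe and at most $q$. The marginal increment is nondecreasing in the threshold, so
\[
\sum_{t\le n}\bigl(X_t(k_t)-\mu_t(k_t)\bigr)\le\sum_{t\le n}X_t(q)\le-\eta n/2 .
\]
The left side is a single martingale. By Azuma's inequality, this has probability at most $e^{-n\eta^2/2}\le\delta$.
\end{proof}

\end{document}
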